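# Worst-Case Rates of Linear Distributed Computing for Linearly Separable Functions over Large and Small Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user requests $L$ linear combinations of $K$ subfunction outputs from servers that can each evaluate at most $M$ subfunctions. We study the optimal worst-case number $R^*$ of transmissions. We assume linear encoding and decoding, no subpacketization, and a task assignment that may depend on the demand and use any number of servers. Namboodiri, Peter, Malak, and Elia determined $R^*$ within a factor of three over fields of size $q\ge eK/M$.

We show that every demand, over every field, can be served with $\max\{L,\lceil LK/(L+M-1)\rceil\}$ transmissions. This equals $R^*$ for all $K,L,M$ when the field is infinite or $q>(2\binom KM)^K$. Smaller fields obey a different law. If $M\to\infty$ and $K/M\to\infty$, then along any sequence of finite fields
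$$R^*=(1+o(1))\frac{sK}{s+M},\qquad s=\left\lceil\frac{L}{\log_q(qK/M)}\right\rceil,$$
provided that the ratio inside the ceiling has no positive integer as a limit point. The main tool is an entropy argument that adapts the task assignment to an arbitrary demand. We also obtain a gap of three for all parameters and all finite fields, and a gap of two when $q\ge eK/M$.

**Index Terms:** Coded distributed computing, linearly separable functions, sparse matrix factorization, field size, covering arguments.

## I. Introduction

When a computation is spread over many servers, lowering the work of each server tends to raise the traffic that the servers generate. The $(K,L,M)$ distributed linearly separable function computation problem of Namboodiri, Peter, Malak, and Elia [1] isolates this tension. A user wants $L$ linear combinations of the outputs of $K$ costly subfunctions. Each server evaluates at most $M$ subfunctions and transmits linear combinations of the results.

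The optimal rate $R^*$ is the number of transmissions needed for the worst demand. It falls from $K$ at $M=1$ to $L$ at $M=K$, and we seek its value in between. All our results keep the assumptions of [1]: coding is linear, outputs are not subpacketized, the assignment may depend on the demand, and the number of servers is unrestricted.

### A. Related Works

The scheme of [1] achieves $\min\{K,L\lceil K/(L+M-1)\rceil\}$, and a second scheme there applies when $M\ge K/2$. Over $\mathbb F_q$, the same paper proves
$$R^*\ge \frac{LK}{L+M+\log_q\binom KM}.$$
This gives a gap of three when $q\ge eK/M$. Exact optimality is shown for $K\le L+M-1$, and for $L=2$ when $(M+1)\mid K$ and $q>K$.

The multi-user sequel [2] sharpens the finite-field count and proves $R^*\ge LK/(L+M-1)$ over the reals. In the single-user setting, this settles the real case when $(L+M-1)\mid K$. These works leave two losses. Rounding up to whole blocks can nearly double the rate. Moreover, the schemes ignore $q$ while the converse does not, so over small fields the ratio of the two bounds is unbounded.

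Linearly separable computation was studied earlier with stragglers and cyclic assignments [3], and with several users through covering codes [4] and tessellations [5]. Prescribed heterogeneous assignments are treated in [6].

The cost of a single demand is also the outer dimension of its row space, introduced by Paturi and Pudlák [7] in connection with circuit lower bounds. A variant that limits how many servers hold each subfunction, instead of the load of each server, appears in data structures [8] and dictionary learning [9].

### B. Contributions

- **Exact rate over large fields.** Scheme A (Theorem 1) achieves $\max\{L,\lceil LK/(L+M-1)\rceil\}$ for every demand over every field, with no genericity or divisibility condition. It is optimal when the field is infinite or $q>(2\binom KM)^K$ (Theorem 4).

- **Sharp asymptotics over finite fields.** Put $g=\log_q(qK/M)$ and $s=\lceil L/g\rceil$. If $M\to\infty$, $K/M\to\infty$, and no positive integer is a limit point of $L/g$, then $R^*\sim sK/(s+M)$ (Theorem 7). Thus a finite field effectively reduces the number of requests from $L$ to $s$. For example, when $q=2$ and $L=M=\sqrt K$, the optimum is asymptotic to $2K/\log_2K$, whereas [1] achieves about $K/2$. The main ingredient is Scheme C (Theorem 3).

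- **A gap of three over every finite field.** The better of Schemes A and B is within a factor of three of $R^*$ for all $q,K,L,M$. When $q\ge eK/M$, Scheme A alone is within a factor of two (Theorem 5).

- **Parameters proportional to $K$.** Suppose $q$ is fixed and $L/K$ and $M/K$ have positive limits, the first below one. We determine $R^*$ within a factor $1+1/e+o(1)$ (Theorem 6), and we find exactly when $R^*\sim L$ (Corollary 2).

Several ingredients are borrowed. The converses in Lemma 3 and Theorem 4 follow [1], [2], and we include their short proofs. Giving each server one private subfunction comes from [1, Lemma 1]. Scheme B adapts Lupanov's decomposition of a matrix into strips [10], [11].

Scheme C uses the submodularity of the entropy of sums [12], [13] in a greedy selection, in the spirit of the covering lemmas of Ruzsa and Chang [14]. It balances loads with a quadratic potential, as in Blackwell's approachability argument [15]. The random covering in Theorem 7 is classical, and covering codes were applied to this type of problem in [4].

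### C. Organization

Section II gives the model and Section III presents the three schemes. Section IV proves the converses and the non-asymptotic optimality results. Section V derives the asymptotic tradeoff over finite fields, and Section VI lists the cases left open.

### D. Notations and Definitions

We write $[n]=\{1,\dots,n\}$ and $\kappa=K/M$. The weight of a vector is its number of nonzero entries. The submatrix of $\mathbf D$ with columns indexed by $S$ is $\mathbf D_S$. The notation $a\sim b$ means $a/b\to1$.

Entropies are in base $q$. For $0\le x\le1-1/q$, let
$$H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x),$$
and let $H_q(x)=1$ for larger $x$. This function is concave and nondecreasing. We use two standard facts [16], [17]. First,
$$V:=\sum_{i=0}^M\binom Ki(q-1)^i\le q^{KH_q(M/K)}.$$
Second, Fano's inequality states that if $\xi\in\mathbb F_q$ can be guessed from $Y$ with error probability $P_e$, then $H(\xi\mid Y)\le H_q(P_e)$.

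## II. System Model and Problem Formulation

Let $1\le L,M\le K$. A demand is a matrix $\mathbf D\in\mathbb F^{L\times K}$ with columns $\mathbf d_1,\dots,\mathbf d_K$. The user must recover $\sum_j\mathbf d_jf_j(W_j)$, where $f_j(W_j)$ is the output of subfunction $j$ on its dataset.

Since servers are unlimited, we may let each server transmit once. As shown in [1], a scheme with $R$ transmissions is then a factorization
$$\mathbf D=\mathbf C\mathbf A,\qquad \mathbf C\in\mathbb F^{L\times R},\quad \mathbf A\in\mathbb F^{R\times K},$$
in which every row of $\mathbf A$ has weight at most $M$. Let $R_{\mathbf D}$ be the least such $R$, and put
$$R^*=R^*(K,L,M)=\max_{\mathbf D}R_{\mathbf D}.$$
Enlarging the row space of $\mathbf D$ cannot lower $R_{\mathbf D}$. The maximum is therefore the same over all demands as over the full-rank demands considered in [1].

We call column $r$ of $\mathbf C$ the *decoding vector* of server $r$, and the weight of row $r$ of $\mathbf A$ its *load*. To *serve* column $j$ is to write $\mathbf d_j$ as a linear combination of decoding vectors. This adds one to the load of each server used.

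We will use three elementary facts.

1. The rate $K$ is always achievable.
2. If the rows or the columns of $\mathbf D$ are partitioned, the parts can be treated separately and their rates added.
3. A server of load $w$ can be replaced by $\lceil w/M\rceil$ servers with the same decoding vector and loads at most $M$.

## III. Achievability

### A. Scheme A: Cyclic Slots over an Arbitrary Field

**Theorem 1.** *Over any field, every demand satisfies*
$$R_{\mathbf D}\le R_A:=\max\left\{L,\left\lceil\frac{LK}{L+M-1}\right\rceil\right\}.$$

*Proof.* Write $R=R_A\le K$ and $k=K-R$. We may assume $k\ge1$, which forces $M\ge2$. Put $m=\min\{M-1,k\}$. Then
$$Rm\ge Lk.\tag{1}$$
For $m=k$, this says $R\ge L$. For $m=M-1$, it rearranges $R(L+M-1)\ge LK$.

Create $k$ *slots*, indexed modulo $k$. Attach server $r\in[R]$ to the $m$ distinct slots $(r-1)m,\dots,rm-1$. By (1), every slot has at least $L$ servers attached.

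Initially all slots are open and no server has been started. For a slot $i$, let $U_i$ be the span of the decoding vectors of the started servers attached to it. Process the columns in order, as follows.

1. If $\mathbf d_j\in U_i$ for some open slot $i$, serve column $j$ with the servers of one such slot, and close that slot.
2. Otherwise, start the next server with decoding vector $\mathbf d_j$, and serve column $j$ with that server alone.

A server handles the column that started it and at most one column for each of its slots. Its load is therefore at most $1+m\le M$.

It remains to show that $R$ servers suffice. Suppose all $R$ have been started and a column is still waiting. Each earlier column either started a server or closed a slot, so at most $K-1-R=k-1$ slots are closed.

Take an open slot $i$. It has been open throughout, so each server attached to it received a decoding vector outside the current $U_i$. There are at least $L$ such servers, and hence $U_i=\mathbb F^L$. The first rule therefore applies to the waiting column. ∎

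**Example 1.** Let $(K,L,M)=(8,3,4)$. Theorems 1 and 2 of [1] both give rate $6$, while $R_A=4$. The four servers are attached to the slot sets $\{0,1,2\}$, $\{3,0,1\}$, $\{2,3,0\}$, and $\{1,2,3\}$.

If every three columns are independent, then columns $1,2,3,5$ start the servers. One resulting task assignment is
$$\{1,4,6,7\},\quad\{2,4,6,8\},\quad\{3,4,7,8\},\quad\{5,6,7,8\}.$$
For a degenerate demand, slots may close earlier, and four servers still suffice.

### B. Scheme B: Row Strips over a Finite Field

Over a small field, a strip of few rows has many proportional columns, and these can share a decoding vector. Let $n_t=(q^t-1)/(q-1)$ and $\omega_t=(n_t+t)/2$, except that $\omega_2=2$ when $q=2$.

**Theorem 2.** *A matrix over $\mathbb F_q$ with $t$ rows and $K'$ columns can be served by at most $K'/M+\omega_t$ servers. Hence*
$$R^*\le R_B:=\min_{t_1+\dots+t_\nu=L}\ \sum_{i=1}^{\nu}(\kappa+\omega_{t_i}),$$
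*where the minimum is over partitions of $L$ into positive integers.*

*Proof.* Place each nonzero column on the line through the origin that contains it. Process the $n_t$ lines in decreasing order of the weight of their nonzero vectors.

Suppose the current line holds $aM+r$ vectors, with $0\le r<M$. Serve $aM$ of them with $a$ servers whose decoding vector spans the line. Treat the remaining $r$ as follows.

- If the line is a coordinate axis, use one more server.
- Otherwise, if $r\ge M/2$, use one more server.
- Otherwise, split each remaining vector into a sum of two vectors of smaller weight, and pass these to their lines.

The final total capacity equals $K'$, less any zero columns, plus the unused capacity and the number of splits. Each of the $t$ axes contributes at most $M$ to these last two terms. Every other line contributes at most $M/2$. The number of servers is thus at most $K'/M+t+(n_t-t)/2$.

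For $q=t=2$, first serve all full groups of $M$ columns on the three lines. If at most $M$ columns remain, two further servers suffice, one per row. If more remain, use three, one per line. In both cases the total is at most $K'/M+2$. ∎

The next lemma collects the estimates on $H_q$ that we need.

**Lemma 1.** *For $0<x\le1-1/q$ and $0<\theta\le1$,*
$$x\log_q\frac{q-1}{x}\le H_q(x)\le x\log_q\frac{e(q-1)}{x},\tag{2}$$
$$\theta H_q(x)\le H_q(\theta x)\le\theta\ln(e/\theta)H_q(x)<2\sqrt\theta\,H_q(x).\tag{3}$$
*The upper bound in (2) holds for all $0<x\le1$.*

*Proof.* The bounds (2) follow from $0\le-(1-x)\ln(1-x)\le x$. The upper bound extends to $x\le1$ because its right side is nondecreasing on $(0,1]$.

The first inequality in (3) is concavity. For the second, put $\psi(z)=H_q(z)/z$. The function
$$-z\psi'(z)=-\frac{\log_q(1-z)}{z}$$
is increasing. At $z=x$ it is at most $\psi(x)$, since $\psi+z\psi'=H_q'\ge0$. Integrating against $dz/z$ over $[\theta x,x]$ gives $\psi(\theta x)-\psi(x)\le\psi(x)\ln(1/\theta)$, as required. Finally, $\ln(e/\theta)\le2\theta^{-1/2}-1$. ∎

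**Corollary 1.** *Let $0<x\le1$. A matrix over $\mathbb F_q$ with $L$ rows and at most $M/x$ columns can be served by at most $2/x+8L/H_q(x)$ servers.*

*Proof.* Take the largest $t$ with $n_t\le1/x$. Each strip of height at most $t$ costs at most $2/x$, so the total is at most $(2/x)(1+L/t)$. Since $q^{t+1}>(q-1)/x$, inequality (2) gives $H_q(x)/x<t+1+\log_2e<4t$. ∎

### C. Scheme C: Anchors and Shared Offsets

Scheme A saves transmissions by giving each server a private column. Scheme B saves them by exploiting the small field. Scheme C obtains both savings together, for every demand.

For $L<K$, let $\rho\in[L,K)$ be the solution of
$$\rho\,H_q\!\left(\frac{M}{K-\rho}\right)=L.\tag{4}$$
It exists and is unique because the left side is continuous and strictly increasing, is at most $L$ at $\rho=L$, and tends to $K$ as $\rho\to K$.

**Theorem 3.** *Over $\mathbb F_q$, for $L<K$ and $0<\epsilon\le1/8$,*
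$$R^*\le(1+50\epsilon)\rho+80\epsilon^{-5}\kappa.$$

The scheme selects about $\rho$ columns as decoding vectors, called *anchors*. These need not form a good covering code, so another column need not be a sufficiently sparse combination of them. We show that many columns become such combinations after a common *offset* is subtracted. One extra server then supplies that offset for a whole batch.

*Proof.* Fix $\mathbf D$, and set
$$p=(1-3\epsilon)\min\left\{\frac{M}{K-\rho},1-\frac1q\right\},\qquad n=\left\lceil\frac{L}{(1-\epsilon)H_q(p)}\right\rceil.$$
By (3) and (4), $(1-3\epsilon)L/\rho\le H_q(p)\le L/\rho$. Consequently,
$$\rho\le n\le(1+8\epsilon)\rho+1,\qquad p\ge\frac1{4\kappa}.\tag{5}$$
If $n\ge K$ or $M\le16\epsilon^{-5}$, the trivial rate $K$ proves the theorem. Assume otherwise, and put
$$k=K-n,\qquad\delta=\epsilon^2/8,\qquad\eta=\epsilon^3/2,\qquad t=\lceil\delta\eta pk\rceil.$$
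Since $n\ge\rho$ and $\delta\eta M>1$, we have
$$kp\le(1-3\epsilon)M,\qquad t\le2\delta\eta M.\tag{6}$$

#### 1) Selecting the anchors

Let $\xi_1,\dots,\xi_K$ be independent. Each is zero with probability $1-p$ and otherwise uniform on the nonzero elements of $\mathbb F_q$. Thus $H(\xi_j)=H_q(p)$.

For $S\subseteq[K]$, put $\mathbf Z_S=\sum_{i\in S}\xi_i\mathbf d_i$. Define the gain of $j\notin S$ by
$$G(j\mid S)=H(\mathbf Z_S+\xi_j\mathbf d_j)-H(\mathbf Z_S)=I(\xi_j;\mathbf Z_S+\xi_j\mathbf d_j).$$
Enlarging $S$ adds independent noise to the observation. By the data processing inequality, it cannot increase the gain.

Starting from the empty set, add an index of largest gain $n$ times. Let $S$ be the resulting set, and write $\mathbf Z=\mathbf Z_S$. For any $j\notin S$, each of the $n$ chosen gains is at least $G(j\mid S)$. These gains sum to $H(\mathbf Z)\le L$. Hence $G(j\mid S)\le L/n\le(1-\epsilon)H_q(p)$, that is,
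$$H(\xi_j\mid\mathbf Z+\xi_j\mathbf d_j)\ge\epsilon H_q(p)\qquad(j\notin S).\tag{7}$$
For each $i\in S$, start an anchor server with decoding vector $\mathbf d_i$, and let it serve column $i$.

#### 2) Finding offsets

Given $\mathcal G\subseteq\mathbb F_q^S$, say that $\mathbf b\in\mathbb F_q^L$ *covers* $j$ if
$$\mathbf b=\alpha\mathbf d_j+\mathbf D_S\mathbf y\quad\text{for some }\alpha\ne0\text{ and }\mathbf y\in\mathcal G.$$

**Lemma 2.** *Let $\boldsymbol\xi_S=(\xi_i)_{i\in S}$. If $\Pr(\boldsymbol\xi_S\in\mathcal G)\ge1-\delta$, then $\Pr(\mathbf Z\text{ covers }j)\ge\delta p$ for every $j\notin S$.*

*Proof of Lemma 2.* Let $\pi=\Pr(\mathbf Z\text{ covers }j)$. Guess $\xi_j$ from $\mathbf Y=\mathbf Z+\xi_j\mathbf d_j$ as follows. Output a nonzero $\alpha$ with $\mathbf Y-\alpha\mathbf d_j\in\mathbf D_S\mathcal G$ if one exists, and output zero otherwise.

A wrong output of zero requires $\xi_j\ne0$ and $\boldsymbol\xi_S\notin\mathcal G$, which has probability at most $p\delta$. A wrong nonzero output $\alpha$ gives $\mathbf Z\in(\alpha-\xi_j)\mathbf d_j+\mathbf D_S\mathcal G$, so $\mathbf Z$ covers $j$. Therefore $P_e\le p\delta+\pi$.

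If $\pi<\delta p$, then $P_e\le\epsilon^2p/4$, and (3) gives $H_q(P_e)<\epsilon H_q(p)$. By Fano's inequality, this contradicts (7). ∎

Taking $\mathcal G=\mathbb F_q^S$ shows in particular that the anchors span every column of $\mathbf D$.

#### 3) Serving batches with balanced loads

For $\mathbf y\in\mathbb F_q^S$, define $\mathbf u(\mathbf y)\in\mathbb R^S$ by $u_i(\mathbf y)=\mathbf 1\{y_i\ne0\}-p$. We maintain the set $J$ of unserved columns and an imbalance vector $\mathbf v\in\mathbb R^S$. Initially $J=[K]\setminus S$ and $\mathbf v=\mathbf 0$.

Put $\sigma^2=2p/\delta$. While $|J|>\eta k$, use the set
$$\mathcal G=\left\{\mathbf y:\ |\langle\mathbf v,\mathbf u(\mathbf y)\rangle|\le\sigma\|\mathbf v\|_2,\ \ \|\mathbf u(\mathbf y)\|_2^2\le\sigma^2n\right\}.$$
The coordinates of $\mathbf u(\boldsymbol\xi_S)$ are independent, with mean zero and variance at most $p$. By Markov's inequality for the squares, each condition fails with probability at most $\delta/2$.

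Lemma 2 therefore applies, and on average $\mathbf Z$ covers at least $\delta p|J|>\delta\eta pk$ indices of $J$. Some value $\mathbf b$ thus covers at least $t$ of them. Choose exactly $t$, and start one server with decoding vector $\mathbf b$. Serve each chosen column through
$$\mathbf d_j=\alpha_j^{-1}(\mathbf b-\mathbf D_S\mathbf y_j),\qquad\mathbf y_j\in\mathcal G.$$
Remove these indices from $J$, and add $\sum_j\mathbf u(\mathbf y_j)$ to $\mathbf v$.

Each offset server has load $t\le M$. By (5), the number of offset servers is at most
$$\frac kt\le\frac1{\delta\eta p}\le64\epsilon^{-5}\kappa.\tag{8}$$

By the definition of $\mathcal G$, one batch increases $\|\mathbf v\|_2^2$ by at most $2t\sigma\|\mathbf v\|_2+t^2\sigma^2n$. Let $w$ be the largest value of $\|\mathbf v\|_2$ during the procedure. Summing over at most $k/t$ batches gives
$$w^2\le2k\sigma w+kt\sigma^2n.$$
Using $2k\sigma w\le w^2/2+2k^2\sigma^2$ and then (6), we obtain
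$$w^2\le4k^2\sigma^2+2kt\sigma^2n\le\frac{8KM}{\delta}+8\eta M^2n.\tag{9}$$

#### 4) Serving the remaining columns

At most $\eta k$ columns remain. If $\eta k\le\epsilon M$, serve them with the anchors. This adds at most $\epsilon M$ to each anchor's load.

Otherwise, $p\le M/k<\epsilon^2/2$. Put $x=p/\epsilon^2<1/2$. The number of remaining columns is at most $\eta k\le M/x$, and (3) gives $H_q(p)\le2\epsilon H_q(x)$. Corollary 1 serves these columns separately at a cost of at most
$$\frac{2\epsilon^2}{p}+\frac{16\epsilon L}{H_q(p)}\le\kappa+16\epsilon n.\tag{10}$$

#### 5) Counting the servers

By (6), the final load of anchor $i$ is at most
$$1+kp+v_i+\epsilon M\le(1-\epsilon)M+v_i.$$
If $v_i\le\epsilon M$, this load is admissible. Otherwise, splitting the anchor requires at most $\lceil v_i/M\rceil\le(v_i/(\epsilon M))^2$ additional servers. By (9), all splits together require at most $64\epsilon^{-4}\kappa+4\epsilon n$ additional servers.

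Adding the $n$ anchors, (8), and (10) gives
$$R_{\mathbf D}\le(1+20\epsilon)n+(64\epsilon^{-5}+64\epsilon^{-4}+1)\kappa.$$
By (5) and $\epsilon\le1/8$, this is at most $(1+50\epsilon)\rho+80\epsilon^{-5}\kappa$. ∎

## IV. Converses and Order-Optimality

### A. Counting Converse and Exact Optimality

**Lemma 3** (after [1], [2]). *Over any field, $R^*\ge\max\{L,\kappa\}$. Over $\mathbb F_q$,*
$$R^*\ge\frac{LK}{L+\log_q(V/(q-1))}\ge\Phi:=\frac{LK}{L+KH_q(M/K)}.\tag{11}$$

*Proof.* A full-rank demand needs $L$ transmissions. A demand without zero columns needs total load at least $K$.

Every demand is a sum of $R^*$ terms $\mathbf c\mathbf a^{\mathsf T}$ with $\mathbf a$ of weight at most $M$. Allowing $\mathbf c=\mathbf 0$, we may take $\mathbf a$ nonzero, with first nonzero entry equal to one. Over $\mathbb F_q$ there are at most $q^LV/(q-1)$ such terms. Hence
$$q^{LK}\le\left(\frac{q^LV}{q-1}\right)^{R^*},\tag{12}$$
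which gives (11). ∎

**Theorem 4.** *If the field is infinite, or has size $q>\left(2\binom KM\right)^K$, then*
$$R^*(K,L,M)=\max\left\{L,\left\lceil\frac{LK}{L+M-1}\right\rceil\right\}.$$

*Proof.* By Theorem 1 and Lemma 3, it suffices to rule out $R^*(L+M-1)<LK$.

Over $\mathbb F_q$, we have $V/(q-1)\le2\binom KMq^{M-1}$. The supposed inequality and (12) would then give
$$q\le\left(2\binom KM\right)^{R^*}\le\left(2\binom KM\right)^K.$$

Over an infinite field, normalize the terms as in Lemma 3 and fix their supports. The $LK$ entries of their sum are polynomials in at most $R^*(L+M-1)<LK$ variables. They therefore satisfy a nonzero polynomial relation. There are finitely many choices of supports, and the product of the corresponding relations cannot vanish on all of $\mathbb F^{L\times K}$. Some demand thus has no factorization, a contradiction. ∎

### B. Optimality Gap over Every Finite Field

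**Theorem 5.** *Over every finite field and for all $1\le L,M\le K$,*
$$\min\{R_A,R_B\}\le3R^*.$$
*If $q\ge eK/M$, then $R_A\le2R^*$.*

*Proof.* Since $R^*$ is an integer and $R^*\ge L$, the inequality $LK/(L+M-1)\le cR^*$ implies $R_A\le cR^*$ for any positive integer $c$.

Suppose $q\ge e\kappa$. Then $V\le\binom KMq^M\le q^{2M}$, so $R^*\ge LK/(L+2M)$. For $L\ge2$, we have $L+2M\le2(L+M-1)$. For $L=1$, Scheme A meets the bound $\lceil\kappa\rceil$. This proves the second claim.

For the first claim, note that $LK/(L+M-1)\le\min\{K,L\kappa\}$. Scheme A therefore suffices if $M\le3$, $L\le3$, or $\kappa\le2$. Assume $L,M\ge4$ and $\kappa>2$, and define $\gamma$ by
$$q^{\gamma+1}=e(q-1)\kappa.$$
A geometric series and Stirling's bound give
$$V\le\frac{2(q-1)^MK^M}{M!}\le\frac{2q^{M(\gamma+1)}}{\sqrt{2\pi M}}\le\frac12q^{M(\gamma+1)}.$$
Since $2(q-1)\ge q$, Lemma 3 yields
$$R^*\ge\frac{LK}{L+M-1+M\gamma}.$$
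If $M\gamma\le2(L+M-1)$, Scheme A again suffices. Otherwise, $\gamma>2$ and $3R^*\ge2L\kappa/\gamma$. It remains to prove
$$R_B/\kappa\le\max\{3,2L/\gamma\}.\tag{13}$$

For $2\le t\le\gamma+1$, we claim that $\omega_t/\kappa\le a_t2^{-\gamma}$, where
$$a_2=2.72,\qquad a_3=6.8,\qquad a_4=12.92,\qquad a_t=0.85\cdot2^t\quad(t\ge5).$$
Indeed, $(q-1)t-1\le(2q-3)(t-1)\le(q/2)^3(t-1)$, so
$$\frac{\omega_t}{\kappa}\le\frac e2\cdot\frac{q^t+(q-1)t-1}{q^{\gamma+1}}\le\frac e4(2^t+t-1)2^{-\gamma}.$$
This proves the claim for $t\ge3$. For $t=2$, use $\omega_2=2$ when $q=2$, and use $q^2+2q-3\le q^3/2$ in the middle expression when $q\ge3$. Both give $\omega_2/\kappa\le e2^{-\gamma}$.

Put $E_t(\gamma)=\gamma(1+a_t2^{-\gamma})$. A partition into these heights satisfies (13) if $\sum_iE_{t_i}(\gamma)\le2L$. The derivative of $E_t$ is at least $1-a_t/e^2$, so $E_2$ and $E_3$ are increasing. Every $E_t$ is convex for $\gamma\ge3$.

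**Case 1 ($L\in\{4,5\}$).** Use heights $2,2$ or $2,3$. Then $R_B/\kappa\le2+a2^{-\gamma}$, with $a=5.44$ or $a=9.52$, respectively. If $2^\gamma\ge a$, this is at most $3$. Otherwise, monotonicity gives $\gamma(2+a2^{-\gamma})\le3\log_2a<2L$.

**Case 2 ($L\ge6$, $2<\gamma\le3$).** Partition $L$ into threes and twos, with at least one three and at most two twos. The bounds $E_3\le5.55$ and $E_2\le4.02$ give a sum of at most $2L$.

**Case 3 ($L\ge6$, $3<\gamma\le4.76$).** Partition $L$ into threes and fours. At the endpoints of the interval, $E_3$ is at most $5.55$ and $5.96$, and $E_4$ is at most $7.85$ and $7.04$. By convexity, $E_3\le6$ and $E_4\le8$ throughout.

**Case 4 ($L\ge6$, $\gamma>4.76$).** Take $\nu=\max\{2,\lceil L/\gamma\rceil\}$ strips of heights $\lfloor\tau\rfloor$ or $\lceil\tau\rceil$, where $\tau=L/\nu$. Then $2\le\tau\le\gamma$.

The average of $2^{t_i}$ is at most $1.07\cdot2^\tau$, because $(1+u)2^{-u}\le1.07$ on $[0,1]$. Also $a_t\le0.85\cdot2^t$ for every $t\ge2$. Therefore
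$$R_B/\kappa\le\nu(1+2^{\tau-\gamma}).$$
If $\nu=2$ and $\tau\le\gamma-1$, this is at most $3$.

Otherwise, $2\gamma/3\le\tau\le\gamma$. The inequality $1+2^{\tau-\gamma}\le2\tau/\gamma$ holds at both ends of this interval, since $2^\gamma>27$. By convexity it holds throughout, and (13) follows. ∎

## V. Asymptotic Tradeoff over Finite Fields

We now consider sequences of instances in which $q,K,L,M$ may all vary. Recall that $g=\log_q(q\kappa)\ge1$, and let $\Lambda=\max\{L,\Phi\}$, with $\Phi$ as in (11).

**Theorem 6.** *If $M\to\infty$ and $L/g\to\infty$, then*
$$\Lambda\le R^*\le(1+1/e+o(1))\Lambda.$$
*If also $qK/\min\{L,M\}\to\infty$, then $R^*\sim\Lambda$.*

*Proof.* Lemma 3 gives the lower bound. If $L=K$, then $R^*=\Lambda$, so assume $L<K$. By (2),
$$\frac\kappa\Phi=\frac1M+\frac{\kappa H_q(1/\kappa)}L\le\frac1M+\frac{3g}L\longrightarrow0.$$
Theorem 3 therefore gives $R^*\le(1+50\epsilon)\rho+o(\Lambda)$ for every fixed $0<\epsilon\le1/8$. It suffices to compare $\rho$ with $\Lambda$.

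Put $\theta=1-\rho/K$ and $x=M/(K-\rho)$, so that $\theta x=M/K$. If $x\ge1-1/q$, then $\rho=L\le\Lambda$. Otherwise, (3) and (4) give
$$\frac\rho\Phi=1-\theta+\frac{H_q(\theta x)}{H_q(x)}\le1+\theta\ln\frac1\theta\le1+\frac1e.\tag{14}$$
This proves the first claim.

For the second, it suffices to consider a subsequence on which $x<1-1/q$ and $\theta\to\theta_0$. If $\theta_0\in\{0,1\}$, then (14) gives $\rho\le(1+o(1))\Phi$.

Suppose $0<\theta_0<1$. Concavity gives $H_q(x)\ge x$, so $L\ge\rho x\ge(1-\theta)M$. The additional hypothesis then forces $qK/M\to\infty$, and hence $(q-1)/x\to\infty$. By (2), $H_q(\theta x)/H_q(x)\to\theta_0$. The equality in (14) now gives $\rho/\Phi\to1$. ∎

When $L/g$ stays bounded, each subfunction is stored at a bounded number of servers on average. The integrality of replication then produces a staircase that the bound (11) does not detect.

**Theorem 7.** *Let $M\to\infty$ and $K/M\to\infty$. If no positive integer is a limit point of $L/g$, then*
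$$R^*\sim\frac{sK}{s+M},\qquad s=\lceil L/g\rceil.$$
*If $L/g$ tends to a positive integer $\alpha$, then $\alpha-o(1)\le R^*/\kappa\le\alpha+1+o(1)$.*

*Proof.* By passing to subsequences, assume $L/g\to\alpha\in[0,\infty]$.

**Case 1 ($\alpha=\infty$).** By (2), $\kappa H_q(1/\kappa)\sim g$. Hence
$$\Phi\sim\frac{LK}{L+Mg}\sim\frac{sK}{s+M}.$$
Moreover, $L/\Phi=L/K+H_q(1/\kappa)\le1+o(1)$, so $\Lambda\sim\Phi$. Theorem 6 gives the result.

**Case 2 ($\alpha<\infty$).** We prove
$$\max\{1,\lceil\alpha\rceil\}-o(1)\le R^*/\kappa\le\lfloor\alpha\rfloor+1+o(1).\tag{15}$$
The two sides agree unless $\alpha$ is a positive integer. Since $s$ is bounded and $M\to\infty$, this yields both claims.

*Achievability.* Put $a=\lfloor\alpha\rfloor+1$ and $n=\lceil\kappa/\ln\kappa\rceil$. Choose $\mathbf C\in\mathbb F_q^{L\times n}$ uniformly. For a fixed $\mathbf d\ne\mathbf 0$, let $X$ count the vectors $\mathbf y$ of weight $a$ with $\mathbf C\mathbf y=\mathbf d$. Its mean satisfies
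$$\mathbb EX=\binom na(q-1)^aq^{-L}=(q\kappa)^{a-\alpha-o(1)}\longrightarrow\infty.$$
The events for two distinct vectors are independent if the vectors are not proportional, and disjoint otherwise. Thus $\operatorname{Var}X\le\mathbb EX$, and $\Pr(X=0)\le1/\mathbb EX$.

For every demand, some $\mathbf C$ therefore represents all but $K/\mathbb EX=o(K)$ columns with weight at most $a$. After splitting overloaded servers, these columns cost at most $a\kappa+n=(a+o(1))\kappa$.

For the remaining columns, fix $\eta>0$ and apply Corollary 1 with $x=1/(\eta\kappa)$. By (2), their cost is at most $(2+8\alpha+o(1))\eta\kappa$. Letting $\eta\to0$ proves the upper bound in (15).

*Converse.* Since $R^*\ge\kappa$, assume $a:=\lceil\alpha\rceil\ge2$. Suppose $R:=R^*\le(a-\eta)\kappa$ along a subsequence, for a fixed $0<\eta<1$.

Every demand then has an encoding matrix with at most $(a-\eta)K$ nonzero entries. At least $b=\lceil\eta K/a\rceil$ of its columns have weight at most $a-1$. There are at most $(qR)^{a-1}$ vectors of such weight in $\mathbb F_q^R$.

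A demand is determined by $\mathbf C$, the positions of $b$ such columns, their entries in $\mathbf A$, and the other $K-b$ columns of $\mathbf D$. Counting these choices gives
$$q^{LK}\le q^{LR}\,2^K\,(qR)^{(a-1)b}\,q^{L(K-b)}.$$
Taking logarithms and dividing by $Kg$, we obtain
$$\frac bK\left(\frac Lg-(a-1)\frac{\log_q(qR)}g\right)\le\frac Lg\cdot\frac RK+\frac1{\log_2(q\kappa)}.$$
The left side is at least $(\eta/a)(\alpha-a+1)-o(1)$, which is bounded away from zero. The right side tends to zero because $R/K\le a/M$. This contradiction proves (15). ∎

**Example 2.** Let $L=M=\sqrt K$ and $q=K^{c+o(1)}$ for a fixed $c>0$. Theorem 7 gives
$$R^*\sim\frac{K}{2+1/(2c)},$$
whereas $R_A\sim K/2$. Thus the field-size requirement in Theorem 4 cannot be replaced by any polynomial in $K$.

Finally, [1] attains the centralized rate $L$ when $M\ge K-L+1$. Over a fixed finite field, a smaller $M$ is asymptotically enough.

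**Corollary 2.** *Fix $q$. Let $K\to\infty$ with $L/K\to\lambda\in(0,1)$ and $M/K\to\mu\in(0,1]$. Then $R^*\sim L$ if and only if*
$$\mu\ge(1-1/q)(1-\lambda).$$

*Proof.* If the inequality holds, (4) gives $\rho\le L/H_q(M/(K-L))\sim L$. Since $\kappa$ is bounded, Theorem 3 gives $R^*\sim L$.

For the converse, consider $\mathbf D=\operatorname{diag}(\mathbf I_u,\mathbf D')$. The row space of any valid encoding matrix contains the first $u$ unit vectors. Deleting these coordinates lowers its dimension by $u$. The resulting space is spanned by vectors of weight at most $M$ and contains the rows of $\mathbf D'$. Thus, for $u<L$ and $M\le K-u$,
$$R^*(K,L,M)\ge u+R^*(K-u,L-u,M).$$

Suppose $\mu<(1-1/q)(1-\lambda)$, and choose $L-u\sim\beta K$ for a small $\beta>0$. By (11), the last term is at least $L-u$ times a factor tending to
$$\frac{1-\lambda+\beta}{\beta+(1-\lambda+\beta)H_q\big(\mu/(1-\lambda+\beta)\big)}.$$
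As $\beta\to0$, this tends to $1/H_q(\mu/(1-\lambda))>1$. A sufficiently small fixed $\beta$ therefore gives $\liminf R^*/L>1$. ∎

**Remark 1.** The additional hypothesis in Theorem 6 cannot simply be dropped. By strict concavity, $H_q(\mu)>1-\lambda$ for $\mu$ slightly below $(1-1/q)(1-\lambda)$. For such parameters $\Lambda\sim L$, while Corollary 2 shows that $R^*\not\sim L$.

## VI. Conclusions

For linear schemes without subpacketization, the worst-case rate is now known exactly over infinite and sufficiently large finite fields, and within a factor of three over every finite field. When $M$ and $K/M$ both grow, its leading term is $sK/(s+M)$, away from positive integer limit points of $L/g$.

Our results leave the leading constant open in general for bounded $M$, for bounded $K/M$ with bounded $L$, and at those integer limit points. It also remains open when $q$ is bounded and both $L$ and $M$ are proportional to $K$, outside the range where $R^*\sim L$. In that regime the remaining gap is at most $1+1/e+o(1)$.

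Schemes A and B are direct algorithms. Scheme C is an existence result, and we do not know how to find its anchors and offsets efficiently.
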